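\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\At}{\mathrm{At}}

\title{When is every hierarchy of beliefs a type?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harsányi (1967--68) replaces hierarchies of beliefs by types. In the purely measurable framework Heifetz and Samet (1999) exhibit a coherent hierarchy which is not a type, while Pintér (2008) claims that there is none. We determine the exact strength of this claim. In set theory with dependent choice (ZF+DC), every coherent hierarchy over every measurable parameter space is a type if and only if every set of reals is Lebesgue measurable.

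This follows from a criterion which is also valid with the axiom of choice. Consider a class of parameter spaces which contains the standard Borel spaces and is closed under isomorphisms, countable products, measurable subspaces, spaces of probability measures, and measurable images in standard Borel spaces. All hierarchies over all its members are types if and only if any countably many subsets of $[0,1]$ in the class, each of outer measure one, have a common point. With the axiom of choice, we show that nonmeasurable sets can occur in a class with this property, and that there is no largest such class.
\end{abstract}

\section{Introduction}

A player who faces incomplete information has a belief about the parameters of the game, a belief about the parameters and the other players' beliefs, and so on. Harsányi (1967--68) proposes to summarize such a hierarchy of beliefs\footnote{All hierarchies in this paper are coherent, and all beliefs are $\sigma$-additive.} by a type, which carries a single probability measure on the parameters and the other players' types. Following Pintér (2008), we call this the Harsányi program, and we split it into two questions. (1) Is there a complete universal type space? (2) Is every hierarchy of beliefs the hierarchy of some type?

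Question (1) is settled. Over every measurable parameter space a universal type space exists (Heifetz and Samet, 1998), and it is complete (Meier, 2012).

Question (2) has an affirmative answer under topological assumptions; see Mertens and Zamir (1985), Brandenburger and Dekel (1993), Heifetz (1993) and Pintér (2005). Without such assumptions, Heifetz and Samet (1999) use nonmeasurable sets to construct a hierarchy which is not a type. Pintér (2008) argues that their example lies outside the purely measurable framework, and claims that within this framework the answer is always affirmative. His objection is mistaken, and under the axiom of choice his theorem is false (see Section \ref{related}). The problem behind his paper remains, however: what exactly does the Harsányi program need?

Our main result (Theorem \ref{main}) is a necessary and sufficient condition. It concerns \emph{closed} classes of parameter spaces. These contain the standard Borel spaces, and they allow the modeler to form countable products, to restrict to an event, to take beliefs as parameters, and to pass to the range of a real random variable. On a closed class, every hierarchy is a type if and only if the Kolmogorov Extension Theorem holds. This in turn happens if and only if \emph{any countably many subsets of $[0,1]$ in the class, each of outer measure one, have a common point}. The parameter spaces need not be countably generated, and the set of players is arbitrary.

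The proof uses only the axiom of dependent choice (DC). Applied to the class of all measurable spaces, it gives the exact status of Pintér's claim: \emph{over ZF+DC the claim is equivalent to the Lebesgue measurability of all sets of reals} (Theorem \ref{LM}). It is therefore true in the model of Solovay (1970). However large the parameter space, a counterexample cannot do without a nonmeasurable set of reals, and any such set yields a counterexample.

For smaller classes the condition is strictly weaker than measurability. With the axiom of choice we split $[0,1]$ into two nonmeasurable sets, each of which lies in a closed class on which the program works. The program fails on the product of a member of one class and a member of the other (Theorem \ref{twoclasses}). Hence there is no largest closed class on which it works. Table \ref{tab} summarizes the results.

\begin{table}[h!]
\centering
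\begin{tabular}{l|l|l}
Parameter spaces & Axioms & Answer to question (2) \\ \hline
all & ZFC & no (Heifetz and Samet, 1999) \\
all & ZF+DC & yes iff all sets of reals are measurable \\
a closed class & ZF+DC or ZFC & yes iff the common point condition holds \\
some nonmeasurable sets & ZFC & yes, but products can fail
\end{tabular}
\caption{Question (2) in the purely measurable framework}
\label{tab}
\end{table}

The main difficulty is that a hierarchy is an inverse system of measures, rather than a family of measures on a product. Coherence consists in general of uncountably many equations, so it is not an event, and general inverse systems can lack a limit even when all sets of reals are measurable. Our strategy is to describe a hierarchy in a countable vocabulary, where the classical theory applies, and then to return to the original parameter space. The return rests on a special feature of beliefs. Under our condition, the lower orders of a belief can be replaced, measurably, by any others with the same description, without changing the description of the whole belief (Lemma \ref{revision}).

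Section \ref{typespace} fixes the framework. Section \ref{beliefs} introduces hierarchies and states the results. Section \ref{proofs} proves the main theorem and its consequences, Section \ref{related} discusses earlier work, and Section \ref{conclusion} concludes. The key extension lemma is proved in Appendix \ref{appA}, and Theorem \ref{twoclasses} in Appendix \ref{appB}.

\section{The type space}\label{typespace}

\emph{Notation:} $\N=\{0,1,\dots\}$, $K=\{0,1\}^{\N}$, and $\lambda$ is the Lebesgue measure on $[0,1]$. Measurable spaces are nonempty. Products carry the product $\sigma$-field, and subsets, measurable or not, carry the relative $\sigma$-field. The letters $V$ and $W$ always denote standard Borel spaces, and $[0,1]$ carries its Borel $\sigma$-field.

Unless the axiom of choice is mentioned, we work in ZF+DC. Recall that DC allows countably many choices, each depending on the previous ones. It suffices for the classical tools we use: the theorems of Carathéodory, Dynkin, Fubini, Radon--Nikodym and Ionescu Tulcea, martingale convergence, and the basic theory of standard Borel spaces, including the Kolmogorov Extension Theorem and the measurability of analytic sets. For these tools see Kallenberg (2002) and Kechris (1995).

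\begin{definition}
For a measurable space $X$, let $\Delta(X)$ be the set of probability measures on $X$, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(A)$, $A\subseteq X$ measurable. A measurable $u:X\to Y$ induces the measurable map $u_*:\Delta(X)\to\Delta(Y)$, $u_*\mu=\mu\circ u^{-1}$.
\end{definition}

\begin{assumption}
The parameter space $S$ is a measurable space, and the set of players $N$ has at least two elements.
\end{assumption}

\begin{definition}
A type space over $S$ is a family $(T^i,m^i)_{i\in N}$ of measurable spaces $T^i$ and measurable maps $m^i:T^i\to\Delta(S\times\prod_{j\ne i}T^j)$. It is complete if every $m^i$ is onto.

A type morphism to another type space $(\tilde T^i,\tilde m^i)_{i\in N}$ is a family of measurable maps $\varphi^i:T^i\to\tilde T^i$ with $\tilde m^i\circ\varphi^i=(\id_S\times\prod_{j\neq i}\varphi^j)_*\circ m^i$. A type space is universal if every type space has exactly one type morphism to it.
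\end{definition}

Let $\rho\in\Delta(W)$. A set $A\subseteq W$ is \emph{$\rho$-thick} if it has outer measure one, that is, if it meets every Borel set of positive measure. In this case $\rho_A(E\cap A)=\rho(E)$, for Borel $E$, defines $\rho_A\in\Delta(A)$.

\begin{lemma}\label{thick}
\begin{enumerate}
\item If $u:X\to W$ is measurable and $\mu\in\Delta(X)$, then $u(X)$ is $u_*\mu$-thick.
\item If $h:V\to W$ is Borel, $\pi\in\Delta(V)$ and $A$ is $h_*\pi$-thick, then $h^{-1}(A)$ is $\pi$-thick.
\item A finite product of thick sets is thick for the product measure.
\end{enumerate}
\end{lemma}

\begin{proof}
Point 1 is immediate. For point 2, let $E$ be Borel with $\pi(E)>0$. The analytic set $h(E)$ has $h_*\pi$-measure at least $\pi(E)$. It therefore contains a Borel set of positive measure, and so it meets $A$. For point 3, take a Borel set of positive product measure. By Fubini's theorem we can choose the coordinates one at a time in the given thick sets, keeping the remaining section of positive measure.
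\end{proof}

\section{The beliefs space}\label{beliefs}

The following is the purely measurable beliefs space of Pintér (2008, Definition 13), with the indices shifted by one.

\begin{definition}\label{hier}
For $i\in N$ let $\Theta^i_0=\{*\}$, and put
\[
X^i_n=S\times\prod_{j\ne i}\Theta^j_n,\qquad \Theta^i_{n+1}=\Delta(X^i_n).
\]
Define $q^i_n:\Theta^i_{n+1}\to\Theta^i_n$ and $Q^i_n:X^i_{n+1}\to X^i_n$ by letting $q^i_0$ be constant and
\[
Q^i_n=\id_S\times\prod_{j\ne i}q^j_n,\qquad q^i_{n+1}=(Q^i_n)_* .
\]
A hierarchy of beliefs of player $i$ is a sequence $\theta\in\prod_n\Theta^i_n$ with $q^i_n(\theta_{n+1})=\theta_n$ for all $n$. The space of these hierarchies is $\Theta^i$.
\end{definition}

Let $X^i=S\times\prod_{j\ne i}\Theta^j$, with projections $P^i_n:X^i\to X^i_n$. The \emph{cylinders} $(P^i_n)^{-1}(E)$, $E$ measurable, form a field which generates the $\sigma$-field of $X^i$. A \emph{limit} of $\theta\in\Theta^i$ is a measure $\beta\in\Delta(X^i)$ with $(P^i_n)_*\beta=\theta_{n+1}$ for all $n$. There is at most one.

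In a type space, define measurable maps $\eta^i_n:T^i\to\Theta^i_n$ by $\eta^i_0=*$ and
\[
\eta^i_{n+1}(t)=\Big(\id_S\times\prod_{j\ne i}\eta^j_n\Big)_*m^i(t).
\]
Then $\eta^i(t)=(\eta^i_n(t))_n$ is a hierarchy. We say that $\theta\in\Theta^i$ \emph{is a type} if $\theta=\eta^i(t)$ for some $t$ in some type space. The next lemma is standard.

\begin{lemma}\label{limits}
Fix $S$ and $N$. Every hierarchy of every player is a type if and only if every hierarchy of every player has a limit. In that case the spaces $\Theta^i$ form a complete universal type space.
\end{lemma}

\begin{proof}
The measure $(\id_S\times\prod_{j\ne i}\eta^j)_*m^i(t)$ is a limit of $\eta^i(t)$.

Conversely, suppose that each $\theta\in\Theta^i$ has a limit $\beta^i(\theta)$. The map $\theta\mapsto\beta^i(\theta)(C)$ is measurable for cylinders $C$, hence for all measurable $C$ by Dynkin's theorem. So $(\Theta^i,\beta^i)_{i\in N}$ is a type space, and by induction on $n$ its maps $\eta^i$ are the identities. It is complete, since every measure on $X^i$ is the limit of its marginals. By the first sentence of the proof, the maps $\eta^i$ of any type space form a type morphism to it. There is no other, because type morphisms preserve hierarchies.
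\end{proof}

\begin{definition}\label{closed}
A class $\cC$ of measurable spaces is closed if
\begin{enumerate}
\item it contains all standard Borel spaces and is closed under isomorphisms;
\item it is closed under finite and countable products, nonempty measurable subspaces, and $X\mapsto\Delta(X)$;
\item whenever $X\in\cC$ and $u:X\to W$ is measurable, $u(X)\in\cC$.
\end{enumerate}
\end{definition}

The class of all measurable spaces is closed, and so is the class of analytic spaces. We say that $S$ has the \emph{Kolmogorov property} if every consistent sequence $\nu_n\in\Delta(S^{n+1})$, $n\in\N$, is the sequence of marginals of a probability measure on $S^{\N}$.

We can now state the main result.

\begin{theorem}\label{main}
(ZF+DC) For a closed class $\cC$ the following are equivalent.
\begin{enumerate}
\item[(a)] For every $S\in\cC$ and every set of players, every hierarchy of beliefs is a type.
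\item[(b)] For two players and every $S\subseteq[0,1]$ in $\cC$, every hierarchy of beliefs is a type.
\item[(c)] Every $S\in\cC$ has the Kolmogorov property.
\item[(d)] If $A_0,A_1,\ldots\subseteq[0,1]$ belong to $\cC$ and have outer Lebesgue measure one, then $\bigcap_kA_k\ne\emptyset$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{LM}
(ZF+DC) The following are equivalent.
\begin{enumerate}
\item For every measurable parameter space and every set of players, every hierarchy of beliefs is a type.
\item The same holds for two players and all parameter spaces $S\subseteq[0,1]$.
\item Every set of reals is Lebesgue measurable.
\end{enumerate}
\end{theorem}

Call a set \emph{definable} if it is definable from a countable sequence of ordinals; real parameters are thus allowed. Call a measurable space definable if its $\sigma$-field and each of its measurable sets are definable.

\begin{corollary}\label{consistency}
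ZF+DC together with statement 1 of Theorem \ref{LM} is consistent if and only if ZFC with an inaccessible cardinal is consistent. In that case it is also consistent with ZFC that every hierarchy of beliefs over every definable parameter space is a type.
\end{corollary}

Condition (d) holds if the sets of reals in $\cC$ are measurable. Our last result shows that it can also hold when they are not.

\begin{theorem}\label{twoclasses}
(ZFC) There are closed classes $\cC_0$ and $\cC_1$, both satisfying (a)--(d), with the following properties.
\begin{enumerate}
\item $[0,1]$ is the disjoint union of sets $Z_0\in\cC_0$ and $Z_1\in\cC_1$, both of outer measure one.
\item For some $S_0\in\cC_0$ and $S_1\in\cC_1$, there is a two-player hierarchy of beliefs over $S_0\times S_1$ which is not a type.
\end{enumerate}
In particular, there is no largest closed class satisfying (a)--(d).
\end{theorem}

\section{The proofs of Theorems \ref{main} and \ref{LM}}\label{proofs}

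Fix a closed class $\cC$. The key step is the following lemma, whose proof is in Appendix \ref{appA}.

\begin{lemma}\label{key}
Suppose that $\cC$ satisfies (d). Then for every $S\in\cC$ and every set of players, every hierarchy of beliefs has a limit.
\end{lemma}

A subset of a standard Borel space is a \emph{$\cC$-set} if it is empty or belongs to $\cC$.

\begin{lemma}\label{csets}
The $\cC$-sets include the Borel sets. They are closed under Borel images and preimages, and under countable products, unions and intersections.
\end{lemma}

\begin{proof}
Borel sets, images and products are covered by Definition \ref{closed}. For a Borel map $h:V\to W$, the set $h^{-1}(A)$ is the projection of the measurable subspace $\{(v,a):h(v)=a\}$ of $V\times A$. For nonempty $A_k\subseteq W$, the union is the image of $\N\times\prod_kA_k$ under $(k,a)\mapsto a_k$. The intersection is the projection of the measurable set of constant sequences in $\prod_kA_k$.
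\end{proof}

Next we show that every stochastic process can be written as a hierarchy. The use of iterated Dirac measures goes back to Heifetz and Samet (1999).

\begin{lemma}\label{process}
If every two-player hierarchy over $S$ is a type, then $S$ has the Kolmogorov property.
\end{lemma}

\begin{proof}
With two players the spaces of Definition \ref{hier} do not depend on $i$, so we omit it. Define measurable maps $d_n:S^n\to\Theta_n$ by $d_0=*$ and
\[
d_{n+1}(s_1,\dots,s_{n+1})=\delta_{(s_1,\,d_n(s_2,\dots,s_{n+1}))}.
\]
By induction, $q_n(d_{n+1}(s_1,\dots,s_{n+1}))=d_n(s_1,\dots,s_n)$. Given a consistent sequence $(\nu_n)$, let $\theta_{n+1}$ be the image of $\nu_n$ under
\[
(s_0,\dots,s_n)\mapsto(s_0,d_n(s_1,\dots,s_n)).
\]
Then $\theta=(*,\theta_1,\theta_2,\dots)$ is a hierarchy.

Define measurable maps $\kappa_n:\Theta_n\to\Delta(S^n)$ by letting $\kappa_0$ be constant and
\[
\kappa_{n+1}(\mu)=\int\delta_s\otimes\kappa_n(y)\,d\mu(s,y).
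\]
By induction $\kappa_n(d_n(s_1,\dots,s_n))=\delta_{(s_1,\dots,s_n)}$. Hence $\kappa_{n+1}(\theta_{n+1})=\nu_n$.

Let $\theta=\eta^1(t_0)$ in some type space. Draw $(s_0,t_1)$ from $m^1(t_0)$, then $(s_1,t_2)$ from $m^2(t_1)$, and so on, alternating the players. The Ionescu Tulcea theorem, which holds on arbitrary measurable spaces, gives a joint law for all the draws. The law of $(s_0,\dots,s_{n-1})$ is $\kappa_n(\eta^1_n(t_0))$; this follows by induction on $n$, simultaneously for all initial types of both players. So the law of $(s_0,s_1,\dots)$ has the marginals $\nu_n$.
\end{proof}

\begin{lemma}\label{necessity}
If every $S\subseteq[0,1]$ in $\cC$ has the Kolmogorov property, then (d) holds.
\end{lemma}

\begin{proof}
Every standard Borel space embeds in $[0,1]$, so every nonempty $\cC$-set has the Kolmogorov property.

First, any $\rho$-thick $\cC$-sets $B_0\supseteq B_1\supseteq\cdots$ in a space $W$ have a common point. This is the argument of Andersen and Jessen (1948). Let $S=\bigcup_n\{n\}\times B_n$, and let $\nu_n$ be the image of $\rho_{B_n}$ under $w\mapsto((0,w),\dots,(n,w))$. These measures are consistent, so they extend to $S^{\N}$. For each $n$, the sequences which begin with $(0,w),\dots,(n,w)$ for some $w$ form a measurable set of measure one. A sequence lying in all these sets gives a point of $\bigcap_nB_n$.

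Second, the intersection of two $\lambda$-thick $\cC$-sets $A,B\subseteq[0,1]$ is $\lambda$-thick. Otherwise $A\cap B$ misses a Borel set $E$ with $\lambda(E)>0$. Then $A'=A\cap E$ and $B'=B\cap E$ are disjoint, and both are thick for $\rho=\lambda(\cdot\mid E)$. The $\cC$-sets
\[
D_k=(A')^k\times B'\times E\times E\times\cdots\subseteq E^{\N},\qquad k\in\N,
\]
are pairwise disjoint, and they are $\rho^{\N}$-thick by Lemma \ref{thick}. The sets $\bigcup_{k\ge n}D_k$ then contradict the first step.

Given sets $A_k$ as in (d), the sets $A_0\cap\dots\cap A_n$ are thick by the second step. They have a common point by the first.
\end{proof}

\begin{proof}[The proof of Theorem \ref{main}]
Clearly (a) implies (b), and it implies (c) by Lemma \ref{process}. The hypothesis of Lemma \ref{necessity} follows from (c) directly, and from (b) by Lemma \ref{process}. So each of (b) and (c) implies (d). Finally, (d) implies (a) by Lemmas \ref{key} and \ref{limits}.
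\end{proof}

\begin{proof}[The proof of Theorem \ref{LM}]
For the class of all measurable spaces, statements 1 and 2 are (a) and (b). It remains to show that (d) is equivalent to statement 3.

If all sets are measurable, then the sets in (d) have measure one, so (d) holds. Conversely, let $A\subseteq[0,1]$ be nonmeasurable. Take Borel sets $E_1\subseteq A\subseteq E_2$ which attain its inner and outer measures, and let $E=E_2\setminus E_1$. Then $\lambda(E)>0$, and both $A$ and its complement are $\lambda(\cdot\mid E)$-thick. Take a Borel map $h:[0,1]\to[0,1]$ with $h_*\lambda=\lambda(\cdot\mid E)$. By Lemma \ref{thick}, $h^{-1}(A)$ and its complement are $\lambda$-thick, so (d) fails.
\end{proof}

\begin{proof}[The proof of Corollary \ref{consistency}]
ZF+DC with all sets of reals measurable is equiconsistent with ZFC with an inaccessible cardinal (Solovay, 1970; Shelah, 1984). This gives the first statement.

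Under the same consistency assumption, Solovay (1970, Theorem 2) gives a model of ZFC in which every definable set of reals is measurable. In this model let $\cC$ consist of the spaces isomorphic to definable ones. Borel sets of reals are definable, and so are countable sequences of definable sets. An event in a countable product, or in $\Delta(X)$, is determined by countably many events of the given spaces and a Borel set. A measurable map from $X$ to $[0,1]$ is determined by countably many events of $X$, so its range is definable if $X$ is. Hence $\cC$ is closed, and every subset of $[0,1]$ in $\cC$ is definable. Thus (d) holds, and so does (a).
\end{proof}

\section{Related papers}\label{related}

Heifetz and Samet (1999) show that statement 1 of Theorem \ref{LM} fails in ZFC, and they extract the types from the hierarchies by a transfinite process. Lemma \ref{process} and the first step of Lemma \ref{necessity} are a version of their construction. Theorem \ref{main} supplies the converse: if any hierarchy over any member of a closed class fails to be a type, then the class contains a counterexample of this kind.

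Pintér (2008, Lemma 20) excludes their example on the ground that a certain diagonal is not measurable. But the image of a probability measure under a measurable map is a probability measure whether or not the range of the map is measurable. All the beliefs in Lemma \ref{process} are such images, so they do belong to his beliefs space.

His proof of the positive claim uses the last lemma of his appendix, according to which restricting measures to a sub-$\sigma$-field is a closed map for setwise convergence. That lemma is false. On $\N\times\{0,1\}$ the measures $(1-2^{-k})\delta_{(k,0)}+2^{-k}\delta_{(k,1)}$ form a closed set, because every probability measure has a neighborhood containing at most one of them. Their restrictions to the second coordinate do not form a closed set.

His view that hierarchies are special inverse systems is nevertheless partly right. Give $\N$ the $\sigma$-fields generated by $\{0\},\dots,\{n\}$, the probability measures which vanish on these singletons, and the identity maps. This inverse system has no limit, whether or not all sets of reals are measurable. So Lemma \ref{key} does not extend to general inverse systems.

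The positive results cited in the introduction rest on approximating beliefs from inside by compact sets. Theorem \ref{twoclasses} is beyond that method: the sets $Z_0$ and $Z_1$ which we construct carry nonatomic beliefs, but their compact subsets are countable. In abstract measure theory, extension theorems for products of compact and perfect measures are due to Marczewski and Ryll-Nardzewski (1953) and Ryll-Nardzewski (1953), and Musiał (1980) studies inverse limits of perfect measures. Shortt (1984) relates the gluing of measures to universal measurability. The measure in our Lemma \ref{glue} is the usual conditionally independent coupling, and the reduction to countably many events in its proof is the classical one. The step specific to hierarchies is Lemma \ref{revision}.

Zoble (2025, 2026) obtains an equivalence of the same logical kind as Theorem \ref{LM} for a different problem. He shows that an abstract form of the epistemic characterization of rationalizability is equivalent over ZF+DC to Solovay's measurable uniformization principle. His underlying spaces are Polish, so question (2) has an affirmative answer there from the outset. Our argument uses no uniformization principle.

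\section{Conclusion}\label{conclusion}

On a closed class of parameter spaces, types represent all hierarchies exactly when a condition on subsets of the unit interval holds. For the class of all measurable spaces this condition is, over ZF+DC, the measurability of every set of reals. With the axiom of choice the modeler has to restrict the class, and no restriction to a closed class is the weakest possible.

Our criterion characterizes classes. For a single parameter space it gives a sufficient condition, namely membership in a closed class satisfying (d), while Lemma \ref{process} gives a necessary one. We do not give an intrinsic characterization for a single space.

\appendix

\section{The proof of Lemma \ref{key}}\label{appA}

Throughout this appendix $\cC$ is a closed class satisfying (d).

\begin{lemma}\label{intersect}
For every $\rho\in\Delta(W)$, a countable intersection of $\rho$-thick $\cC$-sets is $\rho$-thick.
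\end{lemma}

\begin{proof}
Let $A_k$ be these sets, and let $E$ be Borel with $\rho(E)>0$. Take a Borel map $h:[0,1]\to W$ with values in $E$ and $h_*\lambda=\rho(\cdot\mid E)$. By Lemmas \ref{thick} and \ref{csets}, the sets $h^{-1}(A_k)$ are $\lambda$-thick $\cC$-sets. By (d) they have a common point, and its image lies in $E\cap\bigcap_kA_k$.
\end{proof}

Call a measurable space $Y$ \emph{tame} if $u(Y)$ is a $\cC$-set for every measurable map $u$ from $Y$ to a standard Borel space.

\begin{lemma}\label{glue}
Let $Y_1,Y_2$ be tame, let $u_l:Y_l\to W$, $l=1,2$, be measurable, and put
\begin{align*}
F&=\{(y_1,y_2)\in Y_1\times Y_2: u_1(y_1)=u_2(y_2)\},\\
M&=\{(\mu_1,\mu_2)\in\Delta(Y_1)\times\Delta(Y_2):(u_1)_*\mu_1=(u_2)_*\mu_2\}.
\end{align*}
There is an explicitly defined measurable map $\gamma:M\to\Delta(F)$ such that $\gamma(\mu_1,\mu_2)$ has the marginals $\mu_1$ and $\mu_2$.
\end{lemma}

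\begin{proof}
Fix $(\mu_1,\mu_2)\in M$, with common image $\rho$. For measurable $A\subseteq Y_l$, write $\mu_l(A\mid\cdot)$ for a $\rho$-density of the measure $E\mapsto\mu_l(A\cap u_l^{-1}(E))$. Put
\[
\gamma_0(A_1\times A_2)=\int\mu_1(A_1\mid w)\,\mu_2(A_2\mid w)\,d\rho(w).
\]
This does not depend on the versions of the densities, and it is additive in $A_1$ and in $A_2$. So it extends uniquely to a finitely additive probability on the field of finite unions of measurable rectangles. Its marginals are $\mu_1$ and $\mu_2$.

We show that $\gamma_0$ is $\sigma$-additive. Let $G_0\supseteq G_1\supseteq\cdots$ belong to this field, with $\gamma_0(G_k)\ge\varepsilon>0$. Let $g_l:Y_l\to K$ list the indicators of the $l$th sides of the countably many rectangles which make up the $G_k$. Then $G_k=(g_1\times g_2)^{-1}(H_k)$ for clopen sets $H_k\subseteq K\times K$, which we may take to be decreasing.

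By compactness, the function $H\mapsto\gamma_0((g_1\times g_2)^{-1}(H))$ on the clopen sets extends to some $\pi\in\Delta(K\times K)$. We have $\pi(\bigcap_kH_k)\ge\varepsilon$, and the marginals of $\pi$ are $(g_l)_*\mu_l$. By tameness and Lemma \ref{thick}, $g_1(Y_1)\times K$ and $K\times g_2(Y_2)$ are $\pi$-thick $\cC$-sets. By Lemma \ref{intersect}, $g_1(Y_1)\times g_2(Y_2)$ meets $\bigcap_kH_k$. Thus $\bigcap_kG_k\neq\emptyset$. Hence $\gamma_0$ extends uniquely to a probability measure $\gamma(\mu_1,\mu_2)$ on $Y_1\times Y_2$.

Fix successively finer finite Borel partitions $\mathcal P_k$ which generate the $\sigma$-field of $W$. Each set $\bigcup_{C\in\mathcal P_k}u_1^{-1}(C)\times u_2^{-1}(C)$ has measure one, and the intersection of these sets is $F$. So $\gamma(\mu_1,\mu_2)$ is a measure on $F$. By martingale convergence,
\[
\gamma_0(A_1\times A_2)=\lim_{k\to\infty}\sum_{C\in\mathcal P_k,\ \rho(C)>0}
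\frac{\mu_1(A_1\cap u_1^{-1}(C))\,\mu_2(A_2\cap u_2^{-1}(C))}{\rho(C)} .
\]
The right side is measurable in $(\mu_1,\mu_2)$. By Dynkin's theorem, so is $\gamma$.
\end{proof}

From now on fix $S\in\cC$, the set of players $N$, and a point $s^\circ\in S$. Define measurable maps $e^i_n:\Theta^i_n\to\Theta^i_{n+1}$ as follows: $e^i_0(*)$ is the Dirac measure at $(s^\circ,(*)_{j\ne i})$, and
\[
e^i_{n+1}=\Big(\id_S\times\prod_{j\ne i}e^j_n\Big)_* .
\]
By induction $q^i_n\circ e^i_n=\id$. Thus every element of $\Theta^i_n$ has a canonical continuation to a hierarchy. In particular $P^i_n$ is onto. Let $o^i\in\Theta^i$ be the continuation of $*$.

Let $f:S\to S'$ be measurable, and let $J\subseteq N$ have at least two elements. We put a bar on the objects of Section \ref{beliefs} built from the parameter space $S'$ and the players $J$. For $i\in J$ define $r^i_n:\Theta^i_n\to\bar\Theta^i_n$ and $R^i_n:X^i_n\to\bar X^i_n$ by $r^i_0=\id$ and
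\[
R^i_n(s,(y_j)_{j\ne i})=\big(f(s),(r^j_n(y_j))_{j\in J\setminus\{i\}}\big),\qquad r^i_{n+1}=(R^i_n)_* .
\]
By induction these maps are measurable, and $\bar q^i_n\circ r^i_{n+1}=r^i_n\circ q^i_n$. The composite of two such reductions is the reduction given by the composite map of parameters and the smaller set of players.

A \emph{vocabulary} is a pair $(f,J)$ as above with $S'=K$ and $J$ at most countable. For a vocabulary all the barred spaces are standard Borel.

\begin{lemma}\label{vocab}
Let $i\in N$.
\begin{enumerate}
\item For any sequence of measurable sets $E_k\subseteq X^i_{n_k}$, there is a vocabulary with $i\in J$ such that each $E_k$ is the preimage of a Borel set under $R^i_{n_k}$.
\item Every $X^i_n$ is tame.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Call a subset of $X^i_n$, or of $\Theta^i_n$, expressible if it is the preimage of a Borel set under $R^i_n$, or $r^i_n$, for some vocabulary with $i\in J$. Given countably many vocabularies $(f_k,J_k)$, take $f=(f_k)_k$, with values in $K^{\N}\cong K$, and $J=\bigcup_kJ_k$. The reduction for each $(f_k,J_k)$ factors through the one for $(f,J)$. Hence the expressible sets form a $\sigma$-field, and countably many of them are expressible in one vocabulary.

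If all events of the spaces $\Theta^j_n$ are expressible, then so are the generators of the product $X^i_n$, and hence all its events. If $E\subseteq X^i_n$ is expressible, then so are the sets $\{\mu\in\Theta^i_{n+1}:\mu(E)\ge p\}$. By induction on $n$, all events are expressible.

2. Let $u:X^i_n\to W$ be measurable. Apply point 1 to the preimages of countably many generators of $W$. By the Doob--Dynkin lemma, $u=h\circ R^i_n$ for some vocabulary $(f,J)$ and some Borel map $h$.

Let $\tilde X^i_n$ be the space built from $S$ and the players $J$. It belongs to $\cC$, since $J$ is at most countable. The map $u$ factors measurably through the reduction $X^i_n\to\tilde X^i_n$ given by $(\id_S,J)$, so it suffices to show that this reduction is onto. A right inverse $\Psi^i_n$ is defined, for all $i\in J$, by $\psi^i_0=\id$ and
\[
\Psi^i_n(s,(y_j)_{j\in J\setminus\{i\}})=\big(s,(\psi^j_n(y_j))_{j\in J\setminus\{i\}},(o^j_n)_{j\notin J}\big),\qquad \psi^i_{n+1}=(\Psi^i_n)_* .\qedhere
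\]
\end{proof}

The next lemma revises a belief $x$ of order $n+1$ so that its lower orders become a prescribed $y$, while its description in a given vocabulary stays the same.

\begin{lemma}\label{revision}
Fix a vocabulary $(f,J)$. For $i\in J$ and $n\in\N$ let
\[
D^i_n=\{(y,x)\in\Theta^i_n\times\Theta^i_{n+1}: r^i_n(y)=r^i_n(q^i_n(x))\}.
\]
There are measurable maps $a^i_n:D^i_n\to\Theta^i_{n+1}$ such that
\begin{equation}\label{rev}
q^i_n(a^i_n(y,x))=y,\qquad r^i_{n+1}(a^i_n(y,x))=r^i_{n+1}(x).
\end{equation}
\end{lemma}

\begin{proof}
Put $a^i_0(*,x)=x$. Suppose that $a^j_n$ is defined for all $j\in J$, and fix $i\in J$. By Lemma \ref{vocab} we may apply Lemma \ref{glue} to
\[
Y_1=X^i_n,\quad Y_2=X^i_{n+1},\quad W=\bar X^i_n,\quad u_1=R^i_n,\quad u_2=R^i_n\circ Q^i_n .
\]
The set $M$ of that lemma is exactly $D^i_{n+1}$. The set $F$ consists of the pairs $\omega_1=(s,(y_j)_{j\neq i})$, $\omega_2=(s',(x_j)_{j\ne i})$ such that $f(s)=f(s')$ and $(y_j,x_j)\in D^j_n$ for all $j\in J\setminus\{i\}$. Define a measurable map $\Phi:F\to X^i_{n+1}$ by
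\[
\Phi(\omega_1,\omega_2)=\big(s,\ (a^j_n(y_j,x_j))_{j\in J\setminus\{i\}},\ (e^j_n(y_j))_{j\notin J}\big).
\]
By the induction hypothesis and $f(s)=f(s')$,
\[
Q^i_n(\Phi(\omega_1,\omega_2))=\omega_1,\qquad R^i_{n+1}(\Phi(\omega_1,\omega_2))=R^i_{n+1}(\omega_2).
\]
Put $a^i_{n+1}=\Phi_*\circ\gamma$, which is measurable. Taking the images of $\gamma(\mu_1,\mu_2)$ under both sides of the last two identities gives \eqref{rev} for $n+1$.
\end{proof}

\begin{corollary}\label{lift}
Fix a vocabulary $(f,J)$ and $j\in J$. Let $t\in\bar\Theta^j$ satisfy $t_n\in r^j_n(\Theta^j_n)$ for every $n$. Then there is $\theta\in\Theta^j$ with $r^j_n(\theta_n)=t_n$ for every $n$.
\end{corollary}

\begin{proof}
Choose $x_n\in\Theta^j_n$ with $r^j_n(x_n)=t_n$, and put $\theta_0=*$. Suppose that $r^j_n(\theta_n)=t_n$. Since $t_n=\bar q^j_n(t_{n+1})=r^j_n(q^j_n(x_{n+1}))$, we have $(\theta_n,x_{n+1})\in D^j_n$. Put $\theta_{n+1}=a^j_n(\theta_n,x_{n+1})$. By \eqref{rev}, $q^j_n(\theta_{n+1})=\theta_n$ and $r^j_{n+1}(\theta_{n+1})=t_{n+1}$.
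\end{proof}

\begin{proof}[The proof of Lemma \ref{key}]
Let $\theta\in\Theta^i$. Since the maps $P^i_n$ are onto, the formula
\[
\beta_0((P^i_n)^{-1}(E))=\theta_{n+1}(E)
\]
defines a finitely additive probability on the cylinders of $X^i$. Let $C_0\supseteq C_1\supseteq\cdots$ be cylinders with $\beta_0(C_k)\ge\varepsilon>0$. By Carathéodory's theorem it suffices to show that $\bigcap_kC_k\ne\emptyset$.

Apply Lemma \ref{vocab} to the bases of these cylinders. For the resulting vocabulary $(f,J)$, let $R:X^i\to\bar X^i$ be the map with $\bar P^i_n\circ R=R^i_n\circ P^i_n$ for all $n$. Then $C_k=R^{-1}(\bar C_k)$ for cylinders $\bar C_k\subseteq\bar X^i$, which we may take to be decreasing.

The spaces $\bar X^i_n$ are standard Borel, and their inverse limit $\bar X^i$ is a Borel subset of their product. By the Kolmogorov Extension Theorem, the hierarchy $(r^i_n(\theta_n))_n$ has a limit $\bar\beta\in\Delta(\bar X^i)$. We have $\bar\beta(\bar C_k)=\beta_0(C_k)$, so $\bar\beta(\bigcap_k\bar C_k)\ge\varepsilon$.

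Since $(\bar P^i_n)_*\bar\beta=(R^i_n)_*\theta_{n+1}$, Lemma \ref{thick} shows that the sets
\[
A_n=(\bar P^i_n)^{-1}\big(R^i_n(X^i_n)\big)
\]
are $\bar\beta$-thick. They are $\cC$-sets by Lemmas \ref{vocab} and \ref{csets}. By Lemma \ref{intersect} there is a point
\[
\bar x=(c,(t^j)_{j\in J\setminus\{i\}})\in\bigcap_k\bar C_k\cap\bigcap_nA_n .
\]
Then $c=f(s)$ for some $s\in S$, and each $t^j$ satisfies the hypothesis of Corollary \ref{lift}. For $j\in J\setminus\{i\}$ let $\theta^j\in\Theta^j$ be given by that corollary, and for $j\notin J$ put $\theta^j=o^j$. The point $x=(s,(\theta^j)_{j\neq i})$ satisfies $R(x)=\bar x$. Hence $x\in\bigcap_kC_k$.
\end{proof}

\section{The proof of Theorem \ref{twoclasses}}\label{appB}

In this appendix we assume the axiom of choice. Let $g=(g_k)_{k\in\N}$ be a sequence of Borel maps $W\to[0,1]$. For $Z\subseteq[0,1]$ and $\rho\in\Delta(W)$ put
\begin{align*}
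W[g,Z]&=\{w\in W: g_k(w)\in Z\text{ for all }k\},\\
\At(g,\rho)&=\{z\in[0,1]:\rho(g_k^{-1}(\{z\}))>0\text{ for some }k\}.
\end{align*}
The set $\At(g,\rho)$ is at most countable.

\begin{definition}
A set $Z\subseteq[0,1]$ is saturated if $W[g,Z]$ is $\rho$-thick for all $W$, $g$ and $\rho$ such that $\At(g,\rho)\subseteq Z$.
\end{definition}

Taking $g_k=\id$ shows that a saturated set is thick for every nonatomic measure on $[0,1]$. In particular it meets every uncountable compact set.

We adapt the construction of Bernstein sets, using the following form of a theorem of Mycielski (1967). If $\rho\in\Delta(W)$ is nonatomic and $H\subseteq W\times W$ is $\rho\otimes\rho$-null, then there is a subset of $W$ of cardinality $\mathfrak c=2^{\aleph_0}$ no two distinct points of which form a pair in $H$.

\begin{lemma}\label{partition}
$[0,1]$ is the disjoint union of two saturated sets $Z_0$ and $Z_1$.
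\end{lemma}

\begin{proof}
It suffices to consider Borel sets $W\subseteq[0,1]$. There are $\mathfrak c$ tuples $(W,g,\rho,E,c)$ with $E\subseteq W$ Borel, $\rho(E)>0$ and $c\in\{0,1\}$. We list them in order type $\mathfrak c$, and at each stage we color at most countably many points of $[0,1]$. So fewer than $\mathfrak c$ points are colored before any given stage.

At the stage of $(W,g,\rho,E,c)$, put $L(w)=\{g_k(w):k\in\N\}\setminus\At(g,\rho)$. We claim that for some $w\in E$ no point of $L(w)$ is colored yet. If $\rho$ has an atom $w\in E$, then $L(w)=\emptyset$. Otherwise, note that the Borel set $\{(w,w'):L(w)\cap L(w')\ne\emptyset\}$ has $\rho$-null sections, so it is $\rho\otimes\rho$-null. Mycielski's theorem, applied to $\rho(\cdot\mid E)$ on $E$, gives $\mathfrak c$ points $w\in E$ with pairwise disjoint sets $L(w)$. One of these sets contains no colored point, which proves the claim. Give the points of such an $L(w)$ the color $c$.

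At the end give all remaining points the color $0$, and let $Z_c$ be the set of points of color $c$. If $\At(g,\rho)\subseteq Z_c$, then the point chosen for $(W,g,\rho,E,c)$ lies in $E\cap W[g,Z_c]$.
\end{proof}

Fix a saturated set $Z$ and a point $z^\circ\in Z$. Given $W$ and $g$, the set $\{(\rho,z):z\in\At(g,\rho)\}$ is Borel with countable sections. By the Lusin--Novikov theorem (Kechris, 1995, 18.10) there is a sequence $b=(b_m)_{m\in\N}$ of Borel maps $\Delta(W)\to[0,1]$ such that
\begin{equation}\label{atoms}
\{b_m(\rho):m\in\N\}=\At(g,\rho)\cup\{z^\circ\}.
\end{equation}

\begin{lemma}\label{liftmeasure}
Let $h:W\to V$ be Borel and $\nu\in\Delta(V)$. The set $h(W[g,Z])$ is $\nu$-thick if and only if $\nu=h_*\rho$ for some $\rho\in\Delta(W)$ with $\At(g,\rho)\subseteq Z$.
\end{lemma}

\begin{proof}
The ``if'' part follows from saturation. For the converse, let $M$ be the Borel set $\{\rho:h_*\rho=\nu\}$. Suppose, for a contradiction, that $\At(g,\rho)\setminus Z\ne\emptyset$ for every $\rho\in M$.

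Let $L\subseteq[0,1]\setminus Z$ be countable. The Borel set $W'=W[g,[0,1]\setminus L]$ contains $W[g,Z]$, so the analytic set $h(W')$ has $\nu$-measure one. By the Jankov--von Neumann theorem (Kechris, 1995, 18.1), $h$ has a universally measurable right inverse $h(W')\to W'$. The image of $\nu$ under it is a measure $\rho\in M$ with $\At(g,\rho)\cap L=\emptyset$. By a recursion of length $\omega_1$ we therefore obtain an uncountable $I\subseteq M$ such that the sets $\At(g,\rho)\setminus Z$, $\rho\in I$, are pairwise disjoint.

Give $M$ a complete separable metric which has the same Borel sets and makes every $b_m$ continuous (Kechris, 1995, 13.11). We choose uncountable sets $I_\sigma\subseteq I$, indexed by the finite binary sequences $\sigma$, such that
\begin{enumerate}
\item[(i)] $I_{\sigma0}$ and $I_{\sigma1}$ are subsets of $I_\sigma$ of diameter at most $2^{-|\sigma|}$;
\item[(ii)] for each $m\le|\sigma|$, the map $b_m$ is constant or injective on $I_\sigma$;
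\item[(iii)] in the injective case of (ii), $b_m(I_{\sigma0})$ and $b_m(I_{\sigma1})$ have disjoint closures.
\end{enumerate}
Any function on an uncountable set is constant or injective on an uncountable subset, so (ii) can always be arranged by shrinking. Given $I_\sigma$, take two distinct condensation points of $I_\sigma$ which belong to it. The finitely many injective maps in (ii) separate them. Intersecting $I_\sigma$ with small neighborhoods of the two points, and then shrinking, gives $I_{\sigma0}$ and $I_{\sigma1}$.

For $x\in K$, let $p(x)\in M$ be the unique point in the closures of all $I_\sigma$ with $\sigma$ an initial segment of $x$. The map $p$ is continuous. Let $|\sigma|=m$, and consider $b_m\circ p$ on the set of all $x$ extending $\sigma$. If $b_m$ is injective on $I_\sigma$, then $b_m\circ p$ is injective there by (iii). Otherwise it is constant there. In that case its value is taken by $b_m$ at two distinct members of $I$, so it lies in $Z$, by \eqref{atoms} and the choice of $I$.

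Thus each $z\notin Z$ belongs to $\At(g,p(x))$ for at most countably many $x$. Let $\rho=\int p(x)\,dx$, where $x$ is distributed by fair coin tossing. Then $\rho\in M$ and $\At(g,\rho)\subseteq Z$, a contradiction.
\end{proof}

Let $\cC(Z)$ be the class of spaces isomorphic to a nonempty set of the form $h(W[g,Z])$, with $h:W\to V$ Borel.

\begin{lemma}\label{classZ}
If $Z$ is saturated, then $\cC(Z)$ is a closed class which contains $Z$ and satisfies (d).
\end{lemma}

\begin{proof}
The choice $g_k=\id$ gives $Z$, and the choice $g_k\equiv z^\circ$ gives the standard Borel spaces. For countable products, take the product of the spaces $W$ and of the maps $h$, and collect all the maps $g_k$ in one sequence.

Let $A=h(W[g,Z])\subseteq V$. A measurable subspace $A\cap E$ is obtained by restricting $W$ to $h^{-1}(E)$. A measurable map $u$ from $A$ to a standard Borel space extends to a Borel map on $V$ (Kechris, 1995, 12.2), so $u(A)$ has the required form. It follows also that every nonempty $\cC(Z)$-set is itself of this form, and not only isomorphic to such a set.

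The inclusion $A\to V$ induces an isomorphism of $\Delta(A)$ with the set of all $\nu\in\Delta(V)$ for which $A$ is $\nu$-thick. By Lemma \ref{liftmeasure} and \eqref{atoms}, this set is $h_*(\Delta(W)[b,Z])$. Hence $\cC(Z)$ is closed.

For (d), let the sets $A_n=h_n(W_n[g^n,Z])\subseteq[0,1]$ be $\lambda$-thick. By Lemma \ref{liftmeasure} there are $\rho_n\in\Delta(W_n)$ with $(h_n)_*\rho_n=\lambda$ and $\At(g^n,\rho_n)\subseteq Z$. Disintegrate each $\rho_n$ over $h_n$, and put
\[
\rho=\int\bigotimes_n\rho_n(\cdot\mid h_n=z)\,d\lambda(z)\in\Delta\Big(\prod_nW_n\Big).
\]
This measure has the marginals $\rho_n$, so $\prod_nW_n[g^n,Z]$ is $\rho$-thick by saturation. It therefore meets the Borel set $\{w:h_n(w_n)=h_0(w_0)\text{ for all }n\}$, which has measure one. The common value at a point of the intersection belongs to every $A_n$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{twoclasses}]
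Take $Z_0,Z_1$ from Lemma \ref{partition}, and let $\cC_c=\cC(Z_c)$ for $c=0,1$. By Lemma \ref{classZ} and Theorem \ref{main}, both classes satisfy (a)--(d), and point 1 holds.

Let $S_0=Z_0$ and
\[
S_1=\{x\in[0,1]^{\N}:x_k\in Z_1\text{ for some }k\}.
\]
Then $S_1\in\cC_1$ by Lemma \ref{csets}. The sets $B_n=\{x\in S_1:x_0,\dots,x_n\in Z_0\}$ decrease to the empty set. They are $\lambda^{\N}$-thick, since $B_n$ contains $Z_0^{n+1}\times Z_1\times[0,1]^{\N}$. Let $\nu_n$ be the image of $(\lambda^{\N})_{B_n}$ under
\[
x\mapsto((x_0,x),\dots,(x_n,x))\in(S_0\times S_1)^{n+1}.
\]
The measures $\nu_n$ are consistent. An extension to $(S_0\times S_1)^{\N}$ would give measure one to the measurable set of sequences of the form $((x_n,x))_{n\in\N}$. This set is empty, because such an $x$ would lie in every $B_n$. So $S_0\times S_1$ lacks the Kolmogorov property, and point 2 follows from Lemma \ref{process}.

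A closed class containing both $\cC_0$ and $\cC_1$ contains $S_0\times S_1$, so it violates (a).
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andersen, E. S. and Jessen, B. (1948). On the introduction of measures in infinite product sets. \emph{Danske Vid. Selsk. Mat.-Fys. Medd.} 25(4).
\item Brandenburger, A. and Dekel, E. (1993). Hierarchies of beliefs and common knowledge. \emph{J. Econ. Theory} 59, 189--198.
\item Harsányi, J. C. (1967--68). Games with incomplete information played by Bayesian players, I--III. \emph{Management Sci.} 14, 159--182, 320--334, 486--502.
\item Heifetz, A. (1993). The Bayesian formulation of incomplete information: the non-compact case. \emph{Int. J. Game Theory} 21, 329--338.
\item Heifetz, A. and Samet, D. (1998). Topology-free typology of beliefs. \emph{J. Econ. Theory} 82, 324--341.
\item Heifetz, A. and Samet, D. (1999). Coherent beliefs are not always types. \emph{J. Math. Econ.} 32, 475--488.
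\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Marczewski, E. and Ryll-Nardzewski, C. (1953). Remarks on the compactness and non direct products of measures. \emph{Fund. Math.} 40, 165--170.
\item Meier, M. (2012). An infinitary probability logic for type spaces. \emph{Israel J. Math.} 192, 1--58.
\item Mertens, J.-F. and Zamir, S. (1985). Formulation of Bayesian analysis for games with incomplete information. \emph{Int. J. Game Theory} 14, 1--29.
\item Musiał, K. (1980). Projective limits of perfect measure spaces. \emph{Fund. Math.} 110, 163--189.
\item Mycielski, J. (1967). Algebraic independence and measure. \emph{Fund. Math.} 61, 165--169.
\item Pintér, M. (2005). Type space on a purely measurable parameter space. \emph{Econ. Theory} 26, 129--139.
\item Pintér, M. (2008). Every hierarchy of beliefs is a type. arXiv:0805.4007 (revised version).
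\item Ryll-Nardzewski, C. (1953). On quasi-compact measures. \emph{Fund. Math.} 40, 125--130.
\item Shelah, S. (1984). Can you take Solovay's inaccessible away? \emph{Israel J. Math.} 48, 1--47.
\item Shortt, R. M. (1984). Universally measurable spaces: an invariance theorem and diverse characterizations. \emph{Fund. Math.} 121, 169--176.
\item Solovay, R. M. (1970). A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Ann. of Math.} 92, 1--56.
\item Zoble, S. (2025). Hierarchies of beliefs and measurable uniformizations. arXiv:2512.01862.
\item Zoble, S. (2026). The epistemic representation principle. arXiv:2612.41186.
\end{list}

\end{document}
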